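# Universal Approximation for Comparison-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weighted votes of triplet comparisons of the form *is $x$ closer to $a$ than to $b$?*, the class in which TripletBoost learns. We determine exactly what such votes can approximate on complete Riemannian manifolds, and on analytic manifolds equipped with an ambient Euclidean distance, in every dimension at least two. The only obstruction is the presence of antipodes, two points that answer every comparison in opposite ways. Among complete analytic Riemannian manifolds, the round sphere is the only one on which votes can miss the Bayes risk of a distribution with a density. We then give a polynomial-time algorithm that attains the best risk of a vote from $\omega(n^{3/2})$ passive noisy triplets, matching the known lower bound for this class. The manifold assumption cannot be dropped: for arbitrary data in $\mathbb R^D$, the base classifiers need exactly $D$ comparisons.

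## 1 Introduction

In comparison-based learning one observes neither coordinates nor distances, only relations $d(x,a)<d(x,b)$. Perrot and von Luxburg (2019) proposed to treat each pair $(a,b)$ as a decision stump and to combine such stumps by boosting. Their method, TripletBoost, can be run in any metric space. The same features define the first triplet kernel of Kleindessner and von Luxburg (2017) and the metric halfspace depth of Dai and Lopez-Pintado (2023).

Whether this class contains a good classifier has remained open. The analysis of TripletBoost shows that a stump is never worse than a random guess, but not that some stump is better. General consistency theorems for boosting assume that the class is rich enough (Bartlett and Traskin, 2007). The number of triplets is open as well. Perrot and von Luxburg proved that their ensembles need $\Omega(n^{3/2})$ passive triplets on $n$ examples, and asked for an upper bound.

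To our knowledge, the first question has only been understood in constant curvature. In Euclidean space the stumps are linear threshold functions, whose span is dense (Cramér and Wold, 1936; Cybenko, 1989; Hornik et al., 1989). Lyons (2014) proved a Cramér–Wold theorem in hyperbolic space. On the sphere the stumps are signs of hemispheres and span only the odd functions (Rubin, 1999; Lyons, 2020). These arguments use the special shape of the bisectors. The consistency results for comparison trees (Haghiri et al., 2018) and for Voronoi rules (Hanneke et al., 2021) do not apply either, because their cells involve a growing number of comparisons.

In this paper we answer both questions on manifolds, without any assumption on curvature, symmetry or topology. We show that votes approximate every function that respects antipodal pairs, and we identify the sphere as the only analytic Riemannian exception. We then show that $n^{3/2}$ is the exact threshold at which ensembles of triplet classifiers become consistent.

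## 2 Votes of Triplet Classifiers

Let $(M,d)$ be a separable metric space and let $(X,Y)$ be a random pair in $M\times\{-1,1\}$. We write $\mu$ for the law of $X$, $S$ for its support and $R^*$ for the Bayes risk.

### 2.1 Triplet Classifiers and Antipodes

For two reference points $a,b$, define the *triplet classifier*
$$s_{ab}(x)=\operatorname{sign}\big(d(x,b)-d(x,a)\big),\qquad \operatorname{sign}0=0 .$$
A *vote* is a finite sum $F=w_0+\sum_j w_js_{a_jb_j}$ with reference points in $S$. It predicts $1$ if $F(x)>0$ and $-1$ otherwise. Let $R_{\rm vote}$ be the infimum of the risks of all votes.

Let $L^0(\mu)$ be the space of Borel functions, up to null sets, with convergence in measure. Our main object is
$$W=\text{the closure in }L^0(\mu)\text{ of }\operatorname{span}\{s_{ab}:a,b\in S\}.$$

Two distinct points $x,x^*$ are *antipodal* if $s_{ab}(x^*)=-s_{ab}(x)$ for all $a,b\in M$. Then $x^*$ is the unique farthest point from $x$. Let $\Pi$ be the set of points that have an antipode. A function $F$ is *odd* if $F(x^*)=-F(x)$ for all $x\in\Pi$. In particular, every function is odd when $\Pi$ is empty. We call $\mu$ *antipode-free* if some Borel set of full measure contains no antipodal pair.

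### 2.2 Passively Obtained Triplets

We use the model of Perrot and von Luxburg (2019). There are $n$ i.i.d. labelled examples $(X_i,Y_i)$. For a pair $e=\{j<l\}$, write $s_e=s_{X_jX_l}$. For each $i\notin e$ we receive
$$T_{ie}=\zeta_{ie}\,s_e(X_i).$$
The variables $\zeta_{ie}$ are independent of each other and of the examples. They equal $0$, $1$ and $-1$ with probabilities $1-p$, $p(1-q)$ and $pq$. The noise level $q<1/2$ is fixed, while $p$ may depend on $n$. The expected number of triplets is $m\sim pn^3/2$. We say that $e$ is *observed with* $i$ if $T_{ie}\ne0$. A test point $x$ comes with values $T_{xe}$ generated in the same way.

A *triplet ensemble* predicts the sign of
$$\sum_e\big(w_eT_{xe}+c_e|T_{xe}|\big). \tag{1}$$
Its weights are computed from the training data, and they vanish for pairs observed with no training example. Ties are broken independently of the test point. Two-class TripletBoost has this form.

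### 2.3 TripletVote

Our algorithm builds a short list of ensembles that approximates all votes, and then uses the labels to select one. For a matrix $B$ let $\|B\|=\max f^\top Bg$, over vectors with entries in $[-1,1]$. Let $\|B\|_{\rm sdp}=\max\sum B_{ji}\langle u_j,v_i\rangle$, over unit vectors. The second norm is a semidefinite program, and Grothendieck's inequality gives $\|B\|\le\|B\|_{\rm sdp}\le2\|B\|$ (see Alon and Naor, 2006).

**Algorithm 1 (TripletVote).**

1. Take disjoint groups of examples $I_0,I_1,I_2,I_3$ of size $h=\lfloor n/4\rfloor$. Set $r=\lceil\log\log n\rceil$.
2. Let $E_1$ be the set of pairs in $I_0$ observed with some example of $I_1$. For each of them choose such an example $i(e)$ uniformly. Let $E_2\subseteq E_1$ contain the pairs also observed with some example of $I_2$, and choose $j(e)\in I_2$ likewise.
3. Form the matrix $Q\in\mathbb R^{I_2\times I_1}$ by adding $T_{i(e)e}T_{j(e)e}/|E_2|$ to entry $(j(e),i(e))$ for each $e\in E_2$.
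4. Find $\tilde Q$ with entries in $[-h^{-2},h^{-2}]$ that minimizes $\|Q-\tilde Q\|_{\rm sdp}$ up to $1/n$. Let the columns of $V$ be its top $r$ right singular vectors.
5. Divide $[-1,1]^r$ into cubes of side $1/r$. For each cube, find by linear programming one $g\in[-1,1]^{I_1}$ with $V^\top g/\sqrt h$ in that cube, if there is one.
6. Over these $g$ and all multiples $c\in[-1,1]$ of $1/r$, return the ensemble
$$H_{g,c}(x)=\sum_{e\in E_1}\big(g_{i(e)}T_{i(e)e}T_{xe}+c\,|T_{xe}|\big)$$
that makes the fewest errors on $I_3$.

There are $n^{o(1)}$ cubes, so the running time is polynomial. The algorithm needs neither $p$ nor $q$. Steps 4 and 5 use ideas of Guédon and Vershynin (2016) and of Frieze and Kannan (1999).

## 3 Theoretical Analysis

We first characterize $W$ on manifolds (Theorem 1) and single out the sphere (Theorem 2). We then show what changes outside manifolds (Theorem 3). Finally, we determine the number of triplets (Theorem 4).

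### 3.1 Antipodes Are the Only Obstruction

Let $M$ be a connected manifold without boundary, of dimension $k\ge2$. We consider two settings.

- **(R)** $M$ is a complete smooth Riemannian manifold and $d$ is its geodesic distance. The measure $\mu$ has a density or has full support.
- **(A)** $M$ is real-analytic and $d^2$ is real-analytic on $M\times M$. The measure $\mu$ charges every nonempty open set.

Setting (A) needs no compactness. It covers Euclidean comparisons on analytic submanifolds of $\mathbb R^D$ and cosine comparisons on analytic submanifolds of a sphere. It also covers data $G(Z)$, where $Z$ is a standard Gaussian vector and $G$ is an injective analytic map.

**Theorem 1 (Approximation power of triplet classifiers).** *Under (R) or (A), the space $W$ consists exactly of the odd Borel functions.*

*Proof.* The proof is given in Appendices A, B and C. ∎

The difficulty is that a triplet classifier is not localized, and we have no Fourier transform with which to localize it. Moving $b$ towards $a$ reveals only the direction in which $x$ is seen from $a$. The key lemma shows that linear combinations also recover all odd functions of the *derivatives* of this direction with respect to $a$. Two points then remain tied only if the metric spheres around them have the same shape at $a$. A geometric argument shows that all such ties can be broken except those between antipodes.

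**Corollary 1 (Universality and weak learners).** *Assume (R) or (A).*

1. *If $\mu$ is antipode-free, then $W=L^0(\mu)$, and $R_{\rm vote}=R^*$ for every conditional law of the labels.*
2. *In that case, for every $\varepsilon>0$ there is a compact set $E$ with $\mu(E)\ge1-\varepsilon$ such that the triplet classifiers span a uniformly dense subspace of $C(E)$. For every distribution on $E\times\{-1,1\}$ with Bayes risk below $1/2$, some triplet classifier is positively correlated with the label.*
3. *If $\mu$ is atomless and not antipode-free, then some labelling has $R^*=0<R_{\rm vote}$.*

*Proof.* The proof is given in Appendix D. ∎

**Theorem 2 (The sphere is the only exception).** *Let $M$ be a complete connected Riemannian manifold of dimension at least two.*

1. *If $M$ is not homeomorphic to a sphere, then $\Pi$ is empty.*
2. *If $M$ is real-analytic, then $R_{\rm vote}=R^*$ holds for all distributions in which $X$ has a density if and only if $M$ is not a round sphere.*

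*Proof.* The proof is given in Appendix E. ∎

Votes are therefore universal on tori, projective spaces, Grassmannians other than spheres, hyperbolic manifolds and positive definite matrices. They are universal on every ellipsoid that is not round, with its geodesic distance. On the round sphere with the uniform measure, there are noiseless labels on which every vote has risk at least $1/4$.

### 3.2 Beyond Manifolds

A *vote of depth $t$* is a linear combination of functions that each depend on at most $t$ questions "$d(x,a)<d(x,b)$?" with $a,b\in S$. Boosting comparison trees of depth $t$ produces such votes. The next theorem is the counterpart for comparisons of the completeness theorem of Breiman (2004) for axis-parallel trees.

**Theorem 3 (Number of comparisons per base classifier).**

1. *Under (R) or (A), votes of depth $2$ are dense in $L^0(\mu)$, with or without antipodes.*
2. *For every $\mu$ on Euclidean $\mathbb R^D$, votes of depth $D$ are dense in $L^0(\mu)$.*
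3. *There is a problem in $\mathbb R^D$ with $R^*=0$ on which every vote of depth $D-1$ has risk at least $2^{-D}$, and $R_{\rm vote}\ge\frac12-\frac1{2\sqrt D}$.*

*Proof.* The proof is given in Appendix F. ∎

For odd $D$ the labels in the third claim form an odd function. Thus Theorem 1 does not extend to arbitrary metric spaces.

### 3.3 Number of Triplets

Let $R_0$ be the risk of the best constant prediction.

**Theorem 4 (Exact threshold for triplet ensembles).** *Let $M$ be any separable metric space. Assume that $\mu$ is atomless and that $\mu\{s_{ab}=0\}=0$ for all distinct $a,b\in S$.*

1. *Every triplet ensemble has expected risk at least*
$$R_{\rm vote}+(1-np^2)_+^{\,n^2/2}\,(R_0-R_{\rm vote}).$$
*If $m=O(n^{3/2})$, the factor $(1-np^2)_+^{n^2/2}$ stays bounded away from zero for large $n$.*
2. *If $m/n^{3/2}\to\infty$, the risk of TripletVote converges in probability to $R_{\rm vote}$.*

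*Proof.* The proof is given in Appendix G. The first claim uses the abstention argument of Perrot and von Luxburg (2019). ∎

The assumptions hold under (R) or (A) whenever $\mu$ has a density. Combining the results gives the following statement.

**Corollary 2 (Consistency from passive triplets).** *Assume (R) or (A), let $\mu$ be antipode-free with a density, and let $R^*<R_0$. Some triplet ensemble is Bayes consistent if and only if $m/n^{3/2}\to\infty$, and then TripletVote is one.*

## 4 Conclusion

We characterized what votes of triplet classifiers can express on manifolds. We also showed that they can be learned at the $n^{3/2}$ threshold, at any fixed noise level below $1/2$.

Our results are asymptotic and give no rates. The threshold concerns ensembles of the form (1), not all classifiers. We also do not prove that TripletBoost itself is consistent. Its exponential loss is sensitive to large errors on small sets, which convergence in measure ignores. The main remaining question is when the exceptional set in Corollary 1 can be removed.

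## A A Differentiation Lemma

One inclusion in Theorem 1 is immediate. An element of $W$ is an almost everywhere limit of odd functions. The set on which the sequence converges is stable under $x\mapsto x^*$, so the limit is odd once we set it to zero elsewhere. The next three appendices prove the other inclusion.

We use the Lusin–Novikov theorem (Kechris, 1995, §18). A countable-to-one Borel map between standard Borel spaces sends Borel sets to Borel sets, and it has a Borel right inverse on its image.

Differentiating a network with respect to its parameters is a classical way to produce polynomials (Leshno et al., 1993). The following lemma produces arbitrary functions of the derivatives.

**Lemma 1 (Closure under differentiation).** *Let $A\subseteq\mathbb R^k$ be a measurable set with Lebesgue density one at each of its points. For each $x$ let $U_x\subseteq\mathbb R^k$ be open. For $a\in U_x$, let a finite list of signs $\epsilon_i$ and points $\theta_i(a,x)\in\mathbb R^N$ be given, measurably in $x$. Assume that, locally in $a$, the length of the list and the signs are constant and the $\theta_i$ are smooth.*

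*Suppose that for every $a\in A$ we have $a\in U_x$ for $\mu$-almost every $x$, and*
$$\textstyle\sum_i\epsilon_i\,G(\theta_i(a,\cdot))\in W\quad\text{for all bounded Borel }G. \tag{2}$$
*Then $\sum_i\epsilon_i\,\Phi(J\theta_i(a,\cdot))\in W$ for all $a\in A$ and all bounded Borel $\Phi$. Here $J\theta_i=(\partial_a^\alpha\theta_i)_{\alpha}$ lists the partial derivatives of all orders, including order zero.*

*Proof.* Fix $a\in A$, a direction $v$ and a coordinate $\beta$, and put $\eta_i=\partial_v\theta_i^\beta(a,x)$. Let $G$ be bounded and continuous and let $\ell\ge1$. We first show that
$$F=\textstyle\sum_i\epsilon_iG(\theta_i(a,\cdot))\,\eta_i^\ell\in W. \tag{3}$$

Let $\delta\to0$ along a sequence. By density there are points $a_j=a+j\delta v+o(\delta)$ in $A$ for $0\le j\le\ell$. Fix $L>0$, and write $[y]\in[0,L)$ for $y$ modulo $L$. For $\omega\in[0,L)$ define
$$F_{\delta,\omega}(x)=\frac1{\ell!}\sum_{j=0}^\ell(-1)^{\ell-j}\binom\ell j\sum_i\epsilon_i\,G(\theta_i(a_j,x))\,\Big[\frac{\theta_i^\beta(a_j,x)}\delta+\omega\Big]^\ell .$$
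Each inner sum has the form (2), so $F_{\delta,\omega}\in W$.

Draw $\omega$ uniformly. For fixed $x$, each $y_i=[\theta_i^\beta(a,x)/\delta+\omega]$ is uniform on $[0,L)$. Except with probability $\sum_i2(\ell|\eta_i|+1)/L$, every $y_i$ is at distance more than $\ell|\eta_i|+1$ from both $0$ and $L$. On this event the bracket equals $y_i+j\eta_i+o(1)$, uniformly in $\omega$. The $\ell$-th finite difference of $j\mapsto(y+j\eta)^\ell$ is $\ell!\,\eta^\ell$, so $F_{\delta,\omega}(x)=F(x)+o(1)$ on this event. Hence
$$\limsup_{\delta\to0}\ \mathbb E_\omega\!\int\min(1,|F_{\delta,\omega}-F|)\,d\mu\le\int\min\Big(1,\frac2L\sum_i(\ell|\eta_i|+1)\Big)d\mu .$$
The right side tends to zero as $L\to\infty$. This proves (3).

By locally uniform polynomial approximation we may replace $\eta_i^\ell$ by any continuous function of $\eta_i$. The space $W$ is closed under pointwise limits, so the functional monotone class theorem gives all bounded Borel functions of $(\theta_i,\eta_i)$. Thus (2) holds, at every $a\in A$, for the enlarged maps $(\theta_i,\partial_v\theta_i^\beta)$. Iterating gives any finite list of derivatives. A last use of the monotone class theorem gives the full list. ∎

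## B Proof of Theorem 1 in Setting (R)

Write $d_x=d(x,\cdot)$. For a unit vector $v$, let $\gamma_v$ be its geodesic and $c(v)\in(0,\infty]$ its cut time. We use the following standard facts (Sakai, 1996, Chapter III).

- The function $c$ is continuous, and no conjugate point occurs before the cut time.
- Cut loci have volume zero.
- The set $\Omega=\{(a,x):a\ne x,\ a\notin\operatorname{Cut}(x)\}$ is open and symmetric. The function $d$ is smooth on $\Omega$, and $d_x$ is smooth near $a$ only if $(a,x)\in\Omega$.

On $\Omega$ define
$$j_a(x)=\big(\nabla d_x(a),\ \operatorname{Hess}d_x(a)\big).$$
Let $A$ be the set of density points $a$ of $S$ such that $(a,x)\in\Omega$ for $\mu$-almost every $x$. By the theorems of Lebesgue and Fubini, $A$ differs from $S$ by a set of volume zero. So $A$ has density one at each of its points. By (R), it also has density one at $\mu$-almost every point.

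**Step 1: for $a\in A$, the space $W$ contains $\Phi\circ j_a$ for every Borel $\Phi$ with $\Phi(-j)=-\Phi(j)$.**

Work in a chart and let $\xi(a,x)\ne0$ be the coordinate gradient of $d_x$ at $a$. For almost every $v\in\mathbb R^k$ we have $\langle\xi,v\rangle\ne0$ for $\mu$-almost every $x$. Choosing $b=a+\delta v+o(\delta)$ in $S$ gives $s_{ab}\to\operatorname{sign}\langle\xi,v\rangle$ almost everywhere. Hence this limit lies in $W$.

Take one such $v$ as the first basis vector and put $t=(\xi_2,\dots,\xi_k)/\xi_1$. Then $W$ contains
$$\operatorname{sign}(\xi_1)\,\operatorname{sign}(v_1+\langle v',t\rangle)$$
for $(v_1,v')=(1,0)$ and for almost every $(v_1,v')$. The second factors span a dense subspace of $L^2$ of the law of $t$. Indeed, a finite signed measure that annihilates them has almost all of its one-dimensional projections equal to zero, so its Fourier transform vanishes.

Therefore $W$ contains $\operatorname{sign}(\xi_1)\Psi(t)$ for every bounded Borel $\Psi$. The vector $\xi$ lies on a fixed ellipsoid centred at zero, so these functions include $G(\xi)-G(-\xi)$ for every bounded Borel $G$. Now apply Lemma 1 to the list $(+,\xi),(-,-\xi)$. Since $j_a$ is a linear function of $(\xi,\partial_a\xi)$, the claim follows for bounded $\Phi$. Truncation gives the general case.

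**Step 2: the map $j_a$ is injective, and opposite values force focusing.**

Call $t>0$ a *focusing time* of $v$ if every normal Jacobi field along $\gamma_v$ that vanishes at $0$ also vanishes at $t$.

Let $\gamma=\gamma_v$ be the minimizing geodesic from $x$ to $a=\gamma(s)$. The normal Jacobi fields vanishing at $x$ are exactly those with
$$Y'(s)=\operatorname{Hess}d_x(a)\,Y(s). \tag{4}$$

Suppose that $j_a(x')=j_a(x)$ with $x'\ne x$. Equality of the gradients places one of these points in the interior of the minimizing geodesic from the other to $a$. By (4), and because $k\ge2$, they are conjugate along it. This is impossible.

Suppose that $j_a(x')=-j_a(x)$. Then $x'=\gamma(t)$ with
$$s<t<s+c(\gamma'(s)). \tag{5}$$
Apply (4) to the reversed geodesic. The fields vanishing at $x'$ are those with $-Y'(s)=\operatorname{Hess}d_{x'}(a)Y(s)$, which is again (4). So $t$ is a focusing time of $v$.

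**Step 3: if $c(v)$ is a finite focusing time for almost every unit vector $v$ at $x$, then $x\in\Pi$.**

The set $U=\{v:c(v)<\infty\}$ is open and nonempty. By continuity, $c(v)$ is a focusing time for every $v\in U$.

The function $c$ is smooth on $U$. To see this, take locally a smooth family of nonzero normal Jacobi fields $Y_v$ with $Y_v(0)=0$. We have $Y_v(c(v))=0$ and $Y_v'(c(v))\ne0$. The implicit function theorem therefore applies to one coordinate of $Y_v(t)$.

Let $z(v)=\gamma_v(c(v))$. Because of focusing,
$$dz(w)=dc(w)\,\gamma_v'(c(v)).$$
Suppose $dc\ne0$ at $v_0$. Take a curve $v_\tau$, $0\le\tau\le1$, along which $c$ increases strictly. Follow $\gamma_{v_0}$ up to $z(v_0)$ and then follow $z(v_\tau)$. This path has length $c(v_1)=d(x,z(v_1))$. It is thus a minimizing geodesic that extends $\gamma_{v_0}$ beyond its cut time, a contradiction. (This is the classical envelope argument.)

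Hence $c$ and $z$ are locally constant on $U$. By continuity of $c$, each component of $U$ is also closed. The unit sphere is connected, so $c$ and $z$ are constant. Every point $a$ now lies on a minimizing geodesic from $x$ to $z$, so $d(x,a)+d(z,a)=c$. Therefore $z$ is antipodal to $x$.

**Step 4: $W$ contains every Borel function that vanishes on $\Pi$.**

Let $E_a$ be the set of $x$ with $(a,x)\in\Omega$ for which no $x'$ satisfies $j_a(x')=-j_a(x)$. This condition is Borel in $(a,x)$, because its complement in $\Omega$ is $\sigma$-compact. The map $j_a$ is injective, and $-j_a(E_a)$ misses its range. By Step 1, for $a\in A$ the space $W$ contains every Borel function that vanishes outside $E_a$.

Let $x\notin\Pi$. By Step 3, there is a set of directions $v$ of positive measure for which $c(v)$ is infinite or is not a focusing time. In the first case $v$ has no focusing time. In the second case there is $\varepsilon>0$ such that all its focusing times exceed $c(v)+\varepsilon$, whereas $s+c(\gamma_v'(s))\to c(v)$ as $s\to0$. In both cases, (5) gives $x\in E_{\gamma_v(s)}$ for all small $s>0$.

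So $\{a:x\in E_a\}$ contains a truncated cone at $x$ over a set of directions of positive measure. If $A$ has density one at $x$, this cone meets $A$ in positive volume. Draw $a_1,a_2,\dots$ independently from a law equivalent to the volume on $A$. By Fubini's theorem, almost surely the sets $E_{a_i}$ cover $M\setminus\Pi$ up to a $\mu$-null set. The claim follows.

**Step 5: $W$ contains every odd Borel function that vanishes outside $\Pi$.**

Let $x\in\Pi$. Then $d_{x^*}=\psi\circ d_x$ for a strictly decreasing function $\psi$. Comparing points on a minimizing geodesic from $x$ shows that $\psi$ is $1$-Lipschitz. By symmetry, so is its inverse. Thus
$$d_x+d_{x^*}=d(x,x^*). \tag{6}$$
In particular the antipodal relation is closed, and $j_a(x^*)=-j_a(x)$ whenever $(a,x)\in\Omega$. Since $j_a$ is injective, Step 1 at any $a\in A$ gives the claim.

Steps 4 and 5 prove the theorem in setting (R). ∎

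## C Proof of Theorem 1 in Setting (A)

Write $K_x=d(x,\cdot)^2$. This is a nonconstant analytic function, so its level sets and its critical set have volume zero. Define $x\sim x'$ if $dK_x\wedge dK_{x'}=0$ on all of $M$. This is a closed equivalence relation.

**Step 1: every class has at most two points.**

Suppose that $x_1,x_2,x_3$ are distinct and equivalent, and let $F=(K_{x_1},K_{x_2},K_{x_3})$. We show that $F$ factors through a one-dimensional manifold.

Let $\psi$ be an injective holomorphic map from a disc around $0$ to $\mathbb C^3$ that is real on the real axis. By injectivity, $\psi(t)$ is real only if $t$ is real. Call the germ at $\psi(0)$ of the arc $\psi((-\varepsilon,\varepsilon))$ a *branch*. Two irreducible complex curve germs either coincide or meet only at their base point, so the same holds for branches. The set $\Gamma$ of all branches is therefore a Hausdorff one-dimensional manifold, with charts that send $t$ to the germ of the arc at $\psi(t)$.

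We claim that $F$ maps a neighbourhood of any point $o$ into a branch. Extend $F$ holomorphically in a chart centred at $o$, and put $f=K_{x_1}-K_{x_1}(o)$. Choose real linear coordinates $(w,z)\in\mathbb C^{k-1}\times\mathbb C$ with $f(0,\cdot)\not\equiv0$.

In a suitable real-analytic coordinate $u$ on the $z$-axis we have $f(0,z)=\pm u^N$. Let $g$ be the greatest common divisor of the exponents in the expansion of $F(0,\cdot)$ in $u$. Then $F(0,z)=\psi(u^g)$, where $\psi$ is real on the real axis and injective near $0$.

Choose a small disc $Z$ and then a small ball $B$ such that $|f|$ is bounded away from zero on $B\times\partial Z$. For a small regular value $y$, the manifold $\{f=y\}\cap(B\times Z)$ projects properly onto $B$ with finite fibres. Each of its components therefore projects onto $B$ and meets $\{w=0\}$. Moreover $F$ is constant on each component, because $dK_{x_i}\wedge df=0$. Points with a regular value of $f$ are dense. So $F$ maps a neighbourhood of $o$ into $F(\{0\}\times\bar Z)$, which lies in the image of $\psi$. Real values have real parameters, and the claim follows.

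Since $F$ is nowhere locally constant, this branch is unique. Call it $P(o)$. In charts $P=\psi^{-1}\circ F$, so $P:M\to\Gamma$ is continuous. Its image is connected and covered by countably many charts, so it is an interval or a circle.

The function $K_{x_i}$ vanishes only at $x_i$, so $x_i$ is the only preimage of $P(x_i)$. As $k\ge2$, the set $M\setminus\{x_1,x_2,x_3\}$ is connected. Its image is an interval or a circle with three points removed, which is disconnected. This is a contradiction.

**Step 2: triplet classifiers can be multiplied by functions of the class.**

Let $W_0$ be the set of $F\in L^0(\mu)$ such that $gF\in W$ for every bounded Borel $g$ that is constant on classes. It is a closed linear subspace. We show that $s_{ab}\in W_0$ for almost every $(a,b)$, with respect to volume.

Let $(b_t)_{0\le t\le1}$ be a straight segment in a chart, and let $a$ range over any chart. The analytic function $t\mapsto K_x(b_t)$ has finitely many critical values. Let $U_x$ be the set of $a$ such that $dK_x(a)\ne0$ and $K_x(a)$ is neither one of these values nor an end value. This set is open and has full volume. By Fubini's theorem, the set $A$ of points that lie in $U_x$ for $\mu$-almost every $x$ also has full volume.

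For $a\in U_x$, list the roots $\tau_i(a,x)\in(0,1)$ of the equation $K_x(b_t)=K_x(a)$. Let $\epsilon_i$ be the sign of the $t$-derivative at $\tau_i$. The step function $t\mapsto s_{ab_t}(x)$ jumps by $2\epsilon_i$ at $\tau_i$. For smooth $G$ with compact support in $(0,1)$ we thus have
$$\sum_i\epsilon_iG(\tau_i)=-\frac12\int_0^1G'(t)\,s_{ab_t}(x)\,dt .$$
The Riemann sums converge pointwise, so this function lies in $W$ for $a\in A$. The monotone class theorem extends this to all bounded Borel $G$. Hence Lemma 1 applies to the list $(\epsilon_i,\tau_i)$.

Near $a$, each $\tau_i$ is a local diffeomorphism of $\mathbb R$ composed with $K_x$. So the orthogonal projector onto $\nabla_a\tau_i$ equals the one onto $\nabla K_x$. Let $\pi_a(x)$ be the Taylor series of this projector at $a$. It is the same Borel function of $J\tau_i$ for every $i$.

By analyticity, $\pi_a(x)=\pi_a(x')$ implies $x\sim x'$. So on $\{x:dK_x(a)\ne0\}$, every Borel $g$ that is constant on classes is a Borel function of $\pi_a$. For bounded $g$, Lemma 1 gives
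$$g\sum_i\epsilon_i=\tfrac12\,g\,(s_{ab_1}-s_{ab_0})\in W .$$

Any two points $b,b'$ are joined by finitely many such segments. Hence $s_{ab}-s_{ab'}\in W_0$ for almost every $a$. This condition is Borel in $(a,b,b')$, so Fubini's theorem applies. For almost every triple we obtain, modulo $W_0$,
$$s_{ab}\equiv s_{ab'}=-s_{b'a}\equiv-s_{b'b}=s_{bb'}\equiv s_{ba}=-s_{ab}.$$
Thus $s_{ab}\in W_0$.

**Step 3: distinct points that are not antipodal agree strictly on some comparison.**

Suppose that no pair $(a,b)$ has $s_{ab}(x)=s_{ab}(x')=1$. To show that $x,x'$ are antipodal, it suffices by symmetry to exclude the case $K_x(a)=K_x(b)$ and $K_{x'}(a)<K_{x'}(b)$. In that case the open set $\{z:K_{x'}(a)<K_{x'}(z)<K_{x'}(b)\}$ is nonempty, by connectedness. On it we have $K_x(a)\ge K_x(z)\ge K_x(b)$, so $K_x$ is constant there. This is impossible. The argument also shows that the antipodal relation is closed.

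**Step 4: conclusion.**

Enumerate a countable dense set of pairs $(a,b)$ with $s_{ab}\in W_0$. Strict comparisons are open conditions, so the list contains:

- for each class $\{x\}$, a classifier that is nonzero at $x$;
- for each class $\{x,x'\}$, a classifier with values $(1,-1)$, obtained with $a$ near $x$ and $b$ near $x'$;
- for each class $\{x,x'\}$ that is not antipodal, also a classifier with values $(1,1)$.

On each class, an odd function $F$ is therefore a combination of at most two classifiers from the list. Taking the first suitable ones makes the coefficients Borel functions of the class. So $F$ is a pointwise limit of finite sums of terms $g\,s_{ab}$, with $g$ bounded and constant on classes. By Step 2, $F\in W$. ∎

## D Proof of Corollary 1

In both settings the antipodal relation is closed. Hence $\Pi$ is Borel, and $x\mapsto x^*$ is a Borel involution without fixed points.

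**First claim.** A Borel function on a Borel set without antipodal pairs extends to an odd Borel function. So $W=L^0(\mu)$. Approximating the Bayes classifier in measure gives $R_{\rm vote}=R^*$.

**Second claim.** Take a countable uniformly dense family of compactly supported continuous functions. Each member is an almost everywhere limit of combinations of triplet classifiers. By Egorov's theorem and inner regularity, all these convergences are uniform on one compact set $E$ with $\mu(E)\ge1-\varepsilon$. This gives density in $C(E)$.

For a distribution on $E\times\{-1,1\}$ with Bayes risk below $1/2$, the signed measure $B\mapsto\mathbb E[Y\mathbb 1_{X\in B}]$ is nonzero. So it does not annihilate every $s_{ab}$. Exchanging $a$ and $b$ if necessary makes the correlation positive.

**Third claim.** Let $\mu'$ be the image of $\mu|_\Pi$ under $x\mapsto x^*$. If $\mu$ and $\mu'$ were mutually singular, some set $B$ would have $\mu(B)=1$ and $\mu'(B)=0$. Removing the antipodes of its points would show that $\mu$ is antipode-free. Hence $\nu=\mu\wedge\mu'$ is nonzero. It is also atomless and invariant under the involution.

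Split $\Pi$ into two invariant Borel sets of equal $\nu$-measure, and label them $1$ and $-1$. Label the remaining points $1$. Every vote satisfies $F(x)+F(x^*)=2w_0$. If $w_0>0$, it predicts $1$ on at least one point of each pair. Otherwise it predicts $-1$ on at least one point of each pair. Its risk is therefore at least $\nu(\Pi)/4$. ∎

## E Proof of Theorem 2

Let $x\in\Pi$. By (6), $M$ is bounded and hence compact. Adding the triangle inequalities through $x$ and through $x^*$ shows that $d(x,x^*)$ equals the diameter $\Delta$. By (6) again, every geodesic from $x$ minimizes up to time $\Delta$, when it reaches $x^*$. So $M$ is a closed ball with its boundary collapsed to a point. This proves the first claim, and it shows that $\Delta$ is a focusing time of every unit vector at $x$.

Now let $M$ be analytic and suppose that $\Pi$ has positive volume. Let $B_v(t)$ be the matrix of normal Jacobi fields along $\gamma_v$, in a parallel orthonormal frame, with $B_v(0)=0$ and $B_v'(0)=I$.

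The squared Frobenius norm of $B_v(\Delta)$ is analytic on the connected unit tangent bundle. It vanishes on a set of positive measure, and hence everywhere. Similarly, the analytic function
$$x\mapsto\int_{|v|=1}\int_0^\Delta\det B_v(t)\,dt\,dv \tag{7}$$
equals $\operatorname{vol}(M)$ on $\Pi$, and hence everywhere.

The quotient $\det B_v(t)/(t(\Delta-t))^{k-1}$ extends continuously to $0\le t\le\Delta$. It is nonzero at both ends, because $B_v'$ is invertible wherever $B_v=0$. Over a point $x_0\in\Pi$ it is positive throughout. By compactness it remains positive over all $x$ near $x_0$.

For every $x$, the volume of $M$ is also given by (7) with $\Delta$ replaced by $c(v)\le\Delta$. Thus $c\equiv\Delta$ over all $x$ near $x_0$. Step 3 of Appendix B shows that these points belong to $\Pi$. So $\Pi$ is open. It is also closed, and therefore $\Pi=M$.

The cut locus of every point is now a single point at distance $\Delta$. Such a manifold is a round sphere, by the wiedersehen theorem of Green, Berger, Kazdan, Weinstein and Yang (Besse, 1978, Appendices D and E; Yang, 1980).

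On every other analytic manifold, $\Pi$ has volume zero and the first claim of Corollary 1 applies. On the round sphere, its third claim applies to the uniform measure. ∎

## F Proof of Theorem 3

**First claim.** Choose an odd Borel function $\chi:M\to\{-1,1\}$, for instance by ordering each antipodal pair through a Borel injection of $M$ into $\mathbb R$. Splitting into odd and even parts on $\Pi$ writes every Borel function as $F_1+\chi F_2$ with $F_1,F_2$ odd. Theorem 1 applies to $F_1$, $F_2$ and $\chi$, and multiplication is continuous in $L^0(\mu)$.

**Second claim.** Let $(a_j)$ be dense in $S$ and let $F$ be continuous. As $N\to\infty$, the value of $F$ at the nearest of $a_1,\dots,a_N$ converges to $F(x)$ on $S$. This value depends on finitely many questions, so it is a multilinear polynomial in indicators of half-spaces.

We reduce its degree by inclusion–exclusion, in the manner of Naiman and Wynn (1992). Any $D+1$ affine functions satisfy a nontrivial identity $\sum\lambda_i\ell_i=C$. After a change of sign, either $C<0$, or $C=0$ and some $\lambda_i>0$. Then no point has $\ell_i>0$ for all $\lambda_i>0$ and $\ell_i\le0$ for all other $i$. The indicator of this empty event expresses the product of the $D+1$ indicators $\mathbb 1_{\ell_i>0}$ through products of fewer of them. Repeating this step leaves degree at most $D$.

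**Third claim.** Let $\mu$ be uniform on $\prod_{i=1}^D\{0,2^{-i}\}$, and let $Y$ be the parity of the number of nonzero coordinates. For points of this set,
$$|x-b|^2-|x-a|^2=\sum_{i:\,a_i\ne b_i}\pm4^{-i},$$
where the $i$-th sign depends only on $x_i$. The first term outweighs all the others, so each question depends on a single coordinate.

A vote $F$ of depth less than $D$ therefore satisfies $\mathbb E[YF]=0$. As in Minsky and Papert (1969), it must misclassify some point.

For depth one, the prediction $f$ is monotone or antitone in each coordinate. The probability that flipping coordinate $i$ changes $f$ thus equals the absolute value of the $i$-th Walsh coefficient of $f$. By Parseval's identity, it is at most $D^{-1/2}$ for some $i$. Pairing the points along this coordinate gives $|\mathbb E[Yf]|\le D^{-1/2}$. ∎

## G Proof of Theorem 4

We first check the assumption on ties when $\mu$ has a density. Under (A), a bisector is the zero set of a nonzero analytic function. Under (R), outside $a$, $b$ and their cut loci, the gradient of $d_a-d_b$ cannot vanish on the bisector. Otherwise the minimizing geodesics to $a$ and $b$ would have the same direction and length. In both cases bisectors have volume zero.

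**First claim.** Condition on everything except the test pair $(X,Y)$, including its variables $\zeta$. Almost surely $|T_{Xe}|=|\zeta_{Xe}|$, so (1) is a vote. A vote takes finitely many values, so either way of breaking ties amounts to a small shift of its constant. The conditional risk is therefore at least $R_{\rm vote}$.

A given pair is observed both with the test point and with some training example with probability at most $np^2$. These events are independent across pairs. With probability at least $(1-np^2)_+^{n^2/2}$ none of them occurs. The prediction is then independent of $(X,Y)$ and has risk at least $R_0$.

**Second claim.** Put $\rho=1-2q$ and define
$$\kappa(x,x')=\iint s_{ab}(x)s_{ab}(x')\,d\mu(a)\,d\mu(b),\qquad \kappa_g=\frac1h\sum_{i\in I_1}g_i\,\kappa(X_i,\cdot).$$
Here $\kappa$ is the population version of the kernel of Kleindessner and von Luxburg (2017). For a set $E$ of pairs, let $\kappa_E(x,x')$ be the average of $s_e(x)s_e(x')$ over $e\in E$. All limits below hold in probability.

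*Sizes.* Pairs enter $E_1$ independently with probability $\pi=1-(1-p)^h\ge\min(1,ph)/2$, and they enter $E_2$ with probability $\pi^2$. Since $p^2n^3\to\infty$,
$$p|E_1|\to\infty\qquad\text{and}\qquad |E_1|/h\ge|E_2|/h\to\infty .$$
Given its size, each $E\in\{E_1,E_2\}$ is a uniform subset of the pairs, independent of the points. Two distinct members share an example with probability at most $4/h$. For fixed $x,x'$, it follows that
$$\mathbb E\big[(\kappa_E(x,x')-\kappa(x,x'))^2\ \big|\ |E|\big]\le1/|E|+4/h. \tag{8}$$

*The ensembles approximate kernel expansions.* Given the training data and $x$, the variable $H_{g,c}(x)/(p|E_1|)$ has variance at most $4/(p|E_1|)$. Its mean is $c+\sum_ig_iZ_i(x)$, where
$$Z_i(x)=\frac\rho{|E_1|}\sum_{e:\,i(e)=i}T_{ie}\,s_e(x).$$
Given the points and $E_1$, the indices $i(e)$ are independent and uniform. So $Z_i(x)$ has mean $\rho^2\kappa_{E_1}(X_i,x)/h$ and variance at most $1/(h|E_1|)$. The expected absolute deviations sum over $i$ to at most $\sqrt{h/|E_1|}$. Together with (8), this gives
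$$\sup_{g,c}\ \mathbb E\Big[\,\Big|\frac{H_{g,c}(X)}{p|E_1|}-\rho^2\kappa_g(X)-c\Big|\ \Big|\ \text{training data}\Big]\to0, \tag{9}$$
where $g$ and $c$ have entries in $[-1,1]$.

*The list approximates every expansion.* Let $Q_0$ have entries $\rho^2\kappa(X_j,X_i)/h^2$. Given the points and $E_2$, the quantity $f^\top Qg$ is an average of $|E_2|$ independent terms in $[-1,1]$. Its mean is $\rho^2h^{-2}\sum f_jg_i\kappa_{E_2}(X_j,X_i)$. Hoeffding's inequality, a union bound over the $4^h$ pairs of sign vectors, and (8) give $\|Q-Q_0\|\to0$. Since $Q_0$ is feasible in step 4,
$$\|\tilde Q-Q_0\|\le3\|Q-Q_0\|+1/n\to0 .$$

The Frobenius norm of $\tilde Q$ is at most $1/h$, so its $(r+1)$-th singular value is at most $1/(h\sqrt r)$. If $g$ and $g'$ belong to the same cube, then
$$\|\tilde Q(g-g')\|_1\le\sqrt h\,\Big(\frac1h\sqrt{\frac hr}+\frac{2\sqrt h}{h\sqrt r}\Big)=\frac3{\sqrt r}.$$
Let $u=\kappa_g-\kappa_{g'}$ and let $\hat\mu$ be the empirical measure of $I_2$. We have $\rho^2\hat\mu(|u|)=\|Q_0(g-g')\|_1$, which tends to zero uniformly over such $g,g'$.

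Moreover $u=\iint w(a,b)\,s_{ab}\,d\mu\,d\mu$ with $|w|\le2$. Hence $|u|\le2$ and
$$|(\hat\mu-\mu)(u^2)|\le4\int|(\hat\mu-\mu)(s_{ab}s_{a'b'})|\,d\mu^{\otimes4}.$$
The right side does not depend on $u$, and its mean is at most $4/\sqrt h$. So every $g\in[-1,1]^{I_1}$ has a representative $g'$ in the list with
$$\|\kappa_g-\kappa_{g'}\|_{L^2(\mu)}\to0,\quad\text{uniformly in }g. \tag{10}$$

*Expansions approximate every vote.* Let $\mathcal K$ be the integral operator of $\kappa$ on $L^2(\mu)$. Its null space consists of the functions orthogonal to $s_{ab}$ for $\mu^{\otimes2}$-almost every $(a,b)$. Since ties have measure zero, $(a,b)\mapsto s_{ab}$ is continuous into $L^2(\mu)$ at distinct points of $S$. The closure of the range of $\mathcal K$ therefore contains every triplet classifier with reference points in $S$.

Fix $\varepsilon>0$ and a vote $F=w_0+F_1$ with risk at most $R_{\rm vote}+\varepsilon$. Lowering $w_0$ slightly preserves its predictions and makes $|F|\ge\gamma>0$. Choose a bounded function $g_0$ with $\|\rho^2\mathcal Kg_0-F_1\|_2\le\varepsilon\gamma$. Rescale $F$, $\gamma$ and $g_0$ so that $|g_0|\le1$ and $|w_0|\le1$.

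For $g=(g_0(X_i))_{i\in I_1}$, the law of large numbers gives $\kappa_g\to\mathcal Kg_0$ in $L^2(\mu)$. By (9) and (10), some candidate $H$ in step 6 satisfies
$$\mathbb E\Big[\,\Big|\frac{H(X)}{p|E_1|}-F(X)\Big|\ \Big|\ \text{training data}\Big]\le\varepsilon\gamma+o(1).$$
By Markov's inequality, its risk is at most $R_{\rm vote}+2\varepsilon+o(1)$.

*Selection.* The examples of $I_3$, with their triplets on pairs in $I_0$, are independent test points for the candidates. There are at most $(2r)^r(2r+1)=n^{o(1)}$ candidates. By Hoeffding's inequality, the risk of the selected one is within $o(1)$ of the best. Since $\varepsilon$ is arbitrary and every ensemble has risk at least $R_{\rm vote}$, the theorem follows. ∎
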